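\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled, linesnumbered]{algorithm2e}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Threshold at VC-Dimension Two for Unweighted Batched Set Cover in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Threshold at VC-Dimension Two for Batched Set Cover}
\institute{}
\maketitle

\begin{abstract}
We study the unweighted, integral batched set cover problem when an adversary forms the batches but they arrive in uniformly random order. Suppose that there are $m$ sets and at most $m$ batches, each of size at most $s$, where $2 \leq s \leq m$. Our main result is an $\Omega(\log m \log s)$ lower bound on the competitive ratio of every randomized algorithm, regardless of its running time. It holds for batches of VC-dimension exactly $z$, for every $2 \leq z \leq \min\{s/2, \log_2 m\}$. A bound of this order was previously known only for polynomial-time algorithms, assuming $\mathrm{NP} \not\subseteq \mathrm{BPP}$. We match it with a polynomial-time algorithm, and we show that the optimal ratio drops to $\Theta(\log m)$ when the batches have VC-dimension one. Mart\'{i}nez Mori and Samaranayake suggested that algorithms may exploit batches of high VC-dimension. Our bound shows that their $O(\log m \log n)$ guarantee for covering $n$ elements can be improved by at most a constant factor when $n = m^2$, whichever minimum VC-dimension is imposed on the adversary, and even if the adversary has no control over the order.
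\end{abstract}

\section{Introduction}
\subsection{Background}
Consider a collection $\cS$ of $m$ subsets of a ground set $X$ with $n$ elements. In the \textit{online set cover problem} \cite{alon}, the elements are revealed one at a time, and an algorithm must keep them covered by irrevocably buying members of $\cS$. The standard solution \cite{bn} maintains an $O(\log m)$-competitive fractional cover and rounds it at a further loss of $O(\log n)$. Korman \cite{korman} showed that polynomial-time algorithms cannot avoid the product $\log m \log n$ unless $\mathrm{NP} \subseteq \mathrm{BPP}$. Superlogarithmic lower bounds for randomized algorithms with unlimited time are recent. Doron-Arad and Naor \cite{dn} proved $\Omega(\sqrt{m})$ with exponentially many elements, and Levin \cite{levin} proved $\Omega(\log m \log n / (\log\log m + \log\log n))$ for $\log^2 n \leq m \leq 2^n$.

In the \textit{batched set cover problem} of Mart\'{i}nez Mori and Samaranayake \cite{ms}, the elements are revealed in groups. To model inputs that are not entirely adversarial, they require each batch to have VC-dimension at least $z$, and they point out that batches of ridesharing requests typically have VC-dimension at least two. They prove a fractional lower bound of $H_{m - 2^z + 1}$, which weakens as $z$ grows. They also give a dedicated fractional algorithm that, in their experiments, outperforms sequential processing when $z \geq 2$. After rounding, their guarantee is $O(\log m \log n)$.

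Another way to weaken the adversary is to randomize the order. Gupta, Kehne, and Levin \cite{gkl} showed that the ratio improves to $O(\log(mn))$ when single elements arrive in uniformly random order. They also introduced the model in which $T$ adversarial batches of size $s$ arrive in uniformly random order, since studied for facility location in \cite{glr}. For this model they adapted Korman's reduction and obtained an $\Omega(\log T \log s)$ lower bound for polynomial-time algorithms, assuming $\mathrm{NP} \not\subseteq \mathrm{BPP}$. This leaves open whether the obstacle is purely computational. The bound of \cite{levin} uses an adversarial order, and the random-order bounds of \cite{dn} use exponentially many elements. With polynomially many elements, the best unconditional bound that we know of in this model is the $\Omega(\log m)$ bound for singleton batches \cite{gkl}.

\subsection{Contributions}
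We determine, up to constants, what an integral algorithm gains when both restrictions are placed on the adversary. Let $\rho(m,s,z)$ be the best competitive ratio of a randomized algorithm on unweighted instances with $m$ sets and at most $m$ randomly ordered batches, each of size at most $s$ and VC-dimension exactly $z$. For $2 \leq s \leq m$ and $1 \leq z \leq \min\{s/2, \log_2 m\}$, we prove that
\begin{equation}
\label{eq: main}
\rho(m,s,z) =
\begin{cases}
\Theta(\log m) & \text{if } z = 1, \\
\Theta(\log m \log s) & \text{if } z \geq 2,
\end{cases}
\end{equation}
with absolute constants. The lower bounds make no assumption on running time, and the upper bounds are attained in polynomial time.

Our main contribution is the lower bound for $z \geq 2$. It applies a fortiori to the adversarial order of \cite{ms}. Taking $s = m$, we obtain instances with at most $m^2$ elements on which the $O(\log m \log n)$ guarantee is optimal up to a constant factor, for every minimum VC-dimension $z \leq \log_2 m$. Thus VC-dimension two, which is singled out in \cite{ms}, is a threshold in random order, but it is the point at which the integral problem becomes harder. The fractional problem is $O(\log m)$-competitive for all $z$, and our results do not exclude the constant-factor gains reported for it in \cite{ms}. As a by-product, presenting the batches element by element removes the $\log\log$ terms from the bound of \cite{levin} when $m$ and the number of requested elements are polynomially related.

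The usual way to move a lower bound to random order is to repeat the requests with geometrically decreasing multiplicities \cite{gkl,dn}. With polynomially many batches, this enforces an order on only $O(\log m)$ stages. An algorithm with unlimited time pays at most the optimal cost for each distinct batch, so a ratio of $\log^2 m$ requires about $\log m$ distinct batches per stage. These must be expensive in whichever order they come, and they must remain so although some batches of later stages arrive early. We obtain the first property from a locally decodable code. We obtain the second from a tree of hidden strings, arranged so that the strings that leak earliest matter least.

Several ingredients are borrowed. Making old purchases useless by revealing a hidden string bit by bit is the idea behind the amplification in \cite{korman,levin}. Our code is a variation of the two-server private information retrieval scheme of Chor et al.\ \cite{cgks}; see \cite{wy} for a treatment by cubic polynomials. An algebraic label cover instance also underlies the online lower bounds of Hoppenworth et al.\ \cite{hlmt}. Our covering gadget is a non-uniform relative of the partition systems in \cite{ly,feige}. For offline $\varepsilon$-nets, the appearance of a logarithmic factor at VC-dimension two is due to Koml\'{o}s, Pach, and Woeginger \cite{kpw}, whose construction is also probabilistic. Our algorithms build on the learn-or-cover method of \cite{gkl}.

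\subsection{Organization}
Section~\ref{sec: prelim} fixes the model. Section~\ref{sec: online} recalls the lower bound for singleton batches, with a charging argument that we reuse. Section~\ref{sec: batched} proves the main lower bound. Section~\ref{sec: algorithms} gives the two algorithms that complete the proof of \eqref{eq: main}. The code is constructed in the Appendix.

\section{Preliminaries}
\label{sec: prelim}

An \textit{instance} consists of a ground set $X$, an indexed collection $\cS$ of $m \geq 2$ sets whose union is $X$, and a partition of $X$ into $T$ nonempty batches of size at most $s$. We write $\cS(\sigma)$ for the collection of sets that contain an element $\sigma$. As in \cite{gkl}, distinct elements may belong to the same sets, and distinct sets may have the same elements. We denote the minimum size of a cover by $\OPT$. The \textit{fractional optimum} of $Y \subseteq X$ is
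\[
\min \Big\{ \sum_{S \in \cS} x_S \; : \; x \geq 0, \ \sum_{S \in \cS(\sigma)} x_S \geq 1 \text{ for all } \sigma \in Y \Big\},
\]
and it is at most $\OPT$. We write $[k] = \{1, \cdots, k\}$ and $H_k = \sum_{i=1}^k 1/i$, with $H_0 = 0$.

An algorithm initially knows $s$ and the names of the sets. The batches arrive in uniformly random order, one per \textit{step}. When a batch $\beta$ arrives, the algorithm learns $\cS(\sigma)$ for all $\sigma \in \beta$. It must then buy sets so that $\beta$ is covered by the sets bought so far. Its cost $\ALG$ is the total number of sets bought.

\begin{definition}[Competitive Ratio]
An algorithm is $\alpha$-competitive on a class of instances if $\E[\ALG] \leq \alpha \cdot \OPT$ on each of them. The expectation is over the order and the random choices of the algorithm.
\end{definition}

\begin{definition}[VC-dimension of a Batch]
A set $Y \subseteq X$ is shattered if each of its subsets equals $S \cap Y$ for some $S \in \cS$. The VC-dimension of a batch is the largest size of a shattered subset of that batch.
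\end{definition}

All restrictions on the VC-dimension concern individual batches, as in \cite{ms}. The VC-dimension of the whole ground set is unrestricted.

\section{Random-Order Online Set Cover}
\label{sec: online}

\begin{lemma}[Variation of Gupta, Kehne, and Levin \cite{gkl}]
\label{lemma: singletons}
For every integer $L \geq 1$ there is a random instance with $2^L$ sets, $2^L - 1$ singleton batches, and $\OPT = 1$, on which every algorithm has expected cost at least $L/4$.
\end{lemma}
\begin{proof}
Name the sets by the strings in $\{0,1\}^L$, and draw a uniform string $\pi^*$. For each \textit{level} $\ell \in [L]$, create $2^{L-\ell}$ elements. Each belongs to the sets that agree with $\pi^*$ in the first $\ell$ bits. The set $\pi^*$ covers all elements.

Call a level \textit{good} if its first element arrives before all elements of higher levels. Each level is good with probability at least $1/2$. Fix the order and the random choices of the algorithm. Charge each good level to a set that covers its first element at the end of the step in which that element arrives.

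Consider a set bought at some step, and let $\Lambda$ be the highest level seen up to and including that step. Only levels $\ell \geq \Lambda$ can be charged to this set. The purchase depends only on the first $\Lambda$ bits of $\pi^*$, so the set covers level $\ell$ with conditional probability at most $2^{\Lambda - \ell}$. Its expected charge is therefore at most $2$. Averaging gives $2\,\E[\ALG] \geq L/2$. \qed
\end{proof}

\section{Random-Order Batched Set Cover}
\label{sec: batched}

Our construction has two integer parameters, $h \geq 1$ and $L \geq 2^h$. We let
\[
g = 2^h, \qquad q = 16 g^4,
\]
and we let $F$ be the field with $q$ elements, which has characteristic two. Eventually we take $g = \Theta(\log s)$ and $L = \Theta(\log m)$. All implied constants are absolute.

The idea is as follows. There are many types of batches at each of $L$ levels, and each type carries an independent random shift. A code allows one offline solution to fit all the shifts. The earlier purchases of an algorithm are unlikely to fit a new shift, so it must either pay again or hold about $g$ times as many useful sets as the offline solution. Hidden strings, as in Lemma~\ref{lemma: singletons}, force it to rebuild such a stock about $L$ times.

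\subsection{Building Blocks}

The first lemma provides the code. Its proof is in the Appendix.

\begin{lemma}[Variation of Chor et al.\ \cite{cgks}]
\label{lemma: code}
Let $\mathcal{T}$ be a set of size $3^h L$. There exist an integer $r = O(g)$, a set $\Sigma$ of size $2^{O(L)}$, and for each $\tau \in \mathcal{T}$ a vector $d_\tau \in \F_2^r$ and a map $\phi_\tau : \Sigma \to F$, with the following property. For every $a \in F^{\mathcal{T}}$ there is a labeling $\lambda_a : \F_2^r \to \Sigma$ such that
\begin{equation}
\label{eq: code}
\phi_\tau(\lambda_a(\xi)) + \phi_\tau(\lambda_a(\xi + d_\tau)) = a_\tau \qquad \text{for all } \tau \in \mathcal{T}, \ \xi \in \F_2^r.
\end{equation}
\end{lemma}

The second lemma provides the covering gadget. Given a positive integer $N$, define for each \textit{tier} $i \in \{0, \cdots, h\}$ and each \textit{symbol} $y \in F$ the \textit{cell}
\[
V_{i,y} = \{ (i,y,c) : c \in [2^i N] \}.
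\]
Let $V_y = \bigcup_i V_{i,y}$ and $V = \bigcup_y V_y$, so that $|V| < 2gqN$. We call the members of $V$ \textit{points}. The \textit{weight} of $A \subseteq V$ is
\[
w(A) = \sum_{(i,y,c) \in A} 4^{-i}.
\]
We say that $A$ \textit{marks} a cell if it contains more than a quarter of that cell. We say that $A$ is \textit{aligned} if it marks both $V_{i-1,y}$ and $V_{i,y}$ for some $i \in [h]$ and $y \in F$.

\begin{lemma}
\label{lemma: gadget}
There exist $N = 2^{O(g)}$ and a family $\mathcal{E}$ of $2^{O(g)}$ subsets of $V$, called edges, such that:
\begin{itemize}
\item[i)] every edge has exactly one point in each $V_y$;
\item[ii)] two distinct edges share at most one point;
\item[iii)] if $A, B \subseteq V$, $A$ is not aligned, $w(A) \leq gN$, and $|B| \leq gN/8$, then some edge is disjoint from $A \cup B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q = \lceil 32 g q\, e^{11 g} \rceil$ and $N = Q^2 q$. Define a measure $\mu$ on $V$ that is uniform within each cell and gives $V_{i,y}$ mass $2^{-i-1}$ if $i < h$ and mass $2^{-h}$ if $i = h$. Each $V_y$ has mass one, and each point in tier $i$ has mass at most $4^{-i}/N$. A \textit{random edge} is formed by drawing one point from each $V_y$ according to $\mu$, independently.

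Fix $A$ and $B$ as in \textit{iii}), and let $Z = A \cup B$. Put $\mu_y = \mu(Z \cap V_y)$ and $b_y = |B \cap V_y| / N$. Then
\begin{equation}
\label{eq: sums}
\sum_y b_y \leq \frac{g}{8}, \qquad \sum_y \mu_y \leq \frac{w(A) + |B|}{N} \leq \frac{9g}{8}.
\end{equation}
We claim that every symbol $y$ satisfies
\begin{equation}
\label{eq: miss}
1 - \mu_y \geq e^{-9 \mu_y - b_y}.
\end{equation}
If $\mu_y \leq 1/2$, this follows from $1 - \mu_y \geq e^{-2\mu_y}$. Suppose then that $\mu_y > 1/2$, and call a cell \textit{full} if $Z$ contains more than half of it. If $V_{i-1,y}$ and $V_{i,y}$ are both full, then one of them is not marked by $A$, so $B$ contains more than a quarter of that cell. Hence $b_y > 2^{i-3}$. For $i = h$ this contradicts \eqref{eq: sums}, so there is a least $t$ such that $V_{t,y}$ is not full. If $t \geq 2$, the same observation with $i = t-1$ gives $b_y > 2^{t-4}$. In all cases $2^t \leq \max\{2, 16 b_y\} \leq 16 e^{b_y}$. At least half of $V_{t,y}$ lies outside $Z$, so
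\[
1 - \mu_y \geq 2^{-t-2} \geq \frac{e^{-b_y}}{64} \geq e^{-9\mu_y - b_y},
\]
where the last inequality uses $e^{9/2} > 64$. This proves \eqref{eq: miss}. By \eqref{eq: sums} and \eqref{eq: miss}, a random edge misses $Z$ with probability $\prod_y (1 - \mu_y) \geq e^{-11g}$.

Now draw $QN$ independent random edges. The expected number that miss $Z$ is at least $32gqN$. By the Chernoff bound, fewer than $16gqN$ of them do so with probability at most $e^{-4gqN}$. There are at most $2^{2gqN}$ choices of $Z$. Thus, with probability greater than $1/2$, every such $Z$ is missed by at least $16gqN$ of the edges drawn.

Two random edges agree in a given $V_y$ with probability at most $1/N$, so they share two or more points with probability at most $q^2/(2N^2)$. The expected number of such pairs is at most $Q^2q^2/4$. With probability at least $1/2$, there are at most $Q^2q^2/2 = qN/2$ of them.

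Fix an outcome with both properties and delete one edge from each such pair. Since $qN/2 < 16gqN$, the remaining edges satisfy \textit{i}), \textit{ii}), and \textit{iii}). \qed
\end{proof}

\subsection{Batches of VC-Dimension at Most Two}
\label{sec: instance}

Take a complete ternary tree of height $h$. A node of height $i$ has $3^i$ leaves below it, where a leaf has height zero and counts as being below itself. A \textit{type} is a pair $\tau = (j, \ell)$ of a leaf $j$ and a \textit{level} $\ell \in [L]$. Apply Lemma~\ref{lemma: code} to the set $\mathcal{T}$ of types, and take $N$ and $\mathcal{E}$ from Lemma~\ref{lemma: gadget}. Let $M = 3^h 2^r N$.

\textit{Sets.} There is one set for each tuple $(v, \xi, c, \lambda, \pi)$, where $v$ is a node of some height $i$, and
\[
\xi \in \F_2^r, \qquad c \in [2^i N], \qquad \lambda \in \Sigma, \qquad \pi \in \{0,1\}^L.
\]
The number of triples $(v, \xi, c)$ is $2^r N \sum_{i=0}^h 3^{h-i} 2^i < 3M$.

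\textit{Random choices.} The adversary draws a \textit{key} $\pi_v \in \{0,1\}^L$ for each node $v$ and a \textit{shift} $a_\tau \in F$ for each type $\tau$, all uniformly and independently. The set $(v, \xi, c, \lambda, \pi)$ is \textit{live} for the type $(j, \ell)$ if $j$ is below $v$ and $\pi$ agrees with $\pi_v$ in the first $\ell$ bits.

\textit{Batches.} A batch of type $\tau$ has one element $(\eta, E)$ for each $\eta \in \F_2^r$ and $E \in \mathcal{E}$. The elements with a given $\eta$ form \textit{block} $\eta$. A set that is not live for $\tau$ contains no element of the batch. A live set $(v, \xi, c, \lambda, \pi)$, with $v$ of height $i$, \textit{occupies} a single point in a single block, namely
\[
\begin{array}{lll}
\text{the point } (i, \phi_\tau(\lambda), c) & \text{ in block } \xi & \quad \text{if $i$ is even,} \\[2pt]
\text{the point } (i, \phi_\tau(\lambda) + a_\tau, c) & \text{ in block } \xi + d_\tau & \quad \text{if $i$ is odd.}
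\end{array}
\]
It contains the element $(\eta, E)$ if and only if it occupies a point of $E$ in block $\eta$. The instance consists of $2^{L - \ell}$ disjoint copies of the batch of type $(j, \ell)$, for every $j$ and $\ell$.

There are at most $3M|\Sigma|2^L$ sets and at most $3^h 2^L$ batches, each of size $2^r |\mathcal{E}|$. Since $L \geq g$, there is an absolute constant $C \geq 1$ such that
\begin{equation}
\label{eq: sizes}
|\cS| \leq 2^{CL}, \qquad T \leq 2^{CL}, \qquad |\beta| \leq 2^{Cg} \text{ for every batch } \beta.
\end{equation}

\begin{lemma}
\label{lemma: offline}
For every choice of keys and shifts, $\OPT \leq 3M$ and every batch has VC-dimension at most two.
\end{lemma}
\begin{proof}
Buy the set $(v, \xi, c, \lambda_a(\xi), \pi_v)$ for every triple $(v, \xi, c)$. Consider block $\eta$ of a batch of type $\tau = (j, \ell)$, and let $y = \phi_\tau(\lambda_a(\eta))$. Let $v$ be the ancestor of $j$ at height $i$. The sets bought at $v$ are live for $\tau$. If $i$ is even, those with $\xi = \eta$ occupy all of $V_{i,y}$ in block $\eta$. If $i$ is odd, those with $\xi = \eta + d_\tau$ do so, because \eqref{eq: code} gives $\phi_\tau(\lambda_a(\eta + d_\tau)) + a_\tau = y$. Hence all of $V_y$ is occupied, and the block is covered by Lemma~\ref{lemma: gadget}~\textit{i}).

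Suppose that three elements of a batch are shattered. Some set contains all three, so they lie in one block and their edges $E_1, E_2, E_3$ have a common point. Another set contains only the first two, so it occupies a point of $(E_1 \cap E_2) \setminus E_3$. Then $|E_1 \cap E_2| \geq 2$, contrary to Lemma~\ref{lemma: gadget}~\textit{ii}). \qed
\end{proof}

The \textit{time} of a type is the step at which its first copy arrives. Call a type $(j, \ell)$ \textit{good} if the following holds for every $i \in \{0, \cdots, h\}$: each type $(j', \ell')$ that has an earlier time, and whose leaf $j'$ is below the ancestor of $j$ at height $i$, satisfies $\ell' \leq \ell + 2i + 3$. This property depends only on the order.

\begin{lemma}
\label{lemma: good}
Each type is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
A type $(j', \ell') \neq (j,\ell)$ has an earlier time than $(j, \ell)$ with probability $2^{-\ell'} / (2^{-\ell'} + 2^{-\ell}) \leq 2^{\ell - \ell'}$. Hence $(j, \ell)$ fails to be good with probability at most
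\[
\sum_{i \geq 0} 3^i \sum_{\ell' > \ell + 2i + 3} 2^{\ell - \ell'} \leq \frac{1}{8} \sum_{i \geq 0} \Big( \frac{3}{4} \Big)^i = \frac{1}{2},
\]
as claimed. \qed
\end{proof}

\begin{lemma}
\label{lemma: cost}
Every algorithm has expected cost at least $\frac{gL}{112} \cdot 3M$ on this random instance.
\end{lemma}
\begin{proof}
Fix the order and the random choices of the algorithm, and let $G$ be the number of good types. Until the last step of the proof, probabilities and expectations refer only to the keys and shifts.

A \textit{trial} is a pair $(\tau, \eta)$ of a good type and a block, so there are $2^r G$ trials. Consider the first batch of type $\tau$. Let $A_{\tau,\eta} \subseteq V$ consist of the points occupied in its block $\eta$ by sets bought before the time of $\tau$. Define $B_{\tau,\eta}$ in the same way from the sets bought at the time of $\tau$. The block must be covered, so $A_{\tau,\eta} \cup B_{\tau,\eta}$ meets every edge. By Lemma~\ref{lemma: gadget}~\textit{iii}), each trial falls in at least one of the following three cases.

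\smallskip
\textit{Case 1: $|B_{\tau,\eta}| > gN/8$.} Each step is the time of at most one type, and a set occupies at most one point in one block of a batch. Thus $\sum |B_{\tau,\eta}| \leq \ALG$, where the sum is over all trials. At most $8\,\ALG/(gN)$ trials fall in this case.

\smallskip
\textit{Case 2: $w(A_{\tau,\eta}) \leq gN$ and $A_{\tau,\eta}$ is aligned.} Fix the trial, and condition on all keys and on all shifts other than $a_\tau$. This determines the batches that arrive before the time of $\tau$, the sets bought in response, and which of these are live for $\tau$. Hence $A_{\tau,\eta}$ is obtained from a fixed set $A^0 \subseteq V$ by adding $a_\tau$ to the symbol of every point in an odd tier. This operation preserves weight, so we may assume that $w(A^0) \leq gN$.

A marked cell in tier $i$ contributes more than $4^{-i} \cdot 2^i N / 4 \geq N/(4g)$ to the weight. Therefore $A^0$ marks at most $4g^2$ cells, and there are at most $4g^4$ pairs consisting of a marked cell in an even tier and a marked cell in an odd tier. For $A_{\tau,\eta}$ to be aligned, $a_\tau$ must equal the difference between the symbols of such a pair. Since $a_\tau$ is uniform, this has probability at most $4g^4/q = 1/4$. In expectation, at most $2^r G / 4$ trials fall in this case.

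\smallskip
\textit{Case 3: $w(A_{\tau,\eta}) > gN$.} Fix a step $k$ and a set $S$ whose node $v$ has height $i$. Let $\Lambda$ be the highest level among those of the first $k$ batches whose leaf is below $v$, with $\Lambda = 0$ if there are none. Note that $\Lambda$ is determined by the order. The first $k$ batches depend on $\pi_v$ only through its first $\Lambda$ bits. Hence, conditioned on $S$ being bought at step $k$, the remaining bits are uniform, and $S$ is live for a given type of level $\ell$ with probability at most $\min\{1, 2^{\Lambda - \ell}\}$.

This purchase can contribute to $A_{\tau,\eta}$ only if $\tau = (j, \ell)$ has time greater than $k$ and $j$ is below $v$. If such a type is good, then $\ell \geq \Lambda - 2i - 3$. For each type for which it is live, $S$ contributes weight at most $4^{-i}$, to a single block. Its conditional expected contribution to $\sum w(A_{\tau,\eta})$, summed over all trials, is therefore at most
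\[
4^{-i} \cdot 3^i \sum_{\ell \geq \Lambda - 2i - 3} \min\{1, 2^{\Lambda - \ell}\} \leq \Big( \frac{3}{4} \Big)^i (2i + 5) \leq 6.
\]
Summing over $k$ and $S$ gives $\E\big[\sum w(A_{\tau,\eta})\big] \leq 6\,\E[\ALG]$. In expectation, at most $6\,\E[\ALG]/(gN)$ trials fall in this case.

\smallskip
Adding the three cases, we obtain
\[
2^r G \leq \frac{2^r G}{4} + \frac{14\,\E[\ALG]}{gN},
\]
so $\E[\ALG] \geq \frac{3}{56}\, g N 2^r G$. Finally, average over the order and the random choices of the algorithm. By Lemma~\ref{lemma: good}, the mean of $G$ is at least $3^h L / 2$, and the expected cost is at least $\frac{3}{112}\, g L M$. \qed
\end{proof}

\subsection{Restricted Adversary}

It remains to choose the parameters and to give every batch the prescribed VC-dimension.

\begin{theorem}
\label{thm: lower}
Let $2 \leq s \leq m$ and $1 \leq z \leq \min\{s/2, \log_2 m\}$ be integers. For every randomized algorithm there is an unweighted instance with $m$ sets and at most $m$ batches, each of size at most $s$ and VC-dimension exactly $z$, on which, in random order,
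\[
\frac{\E[\ALG]}{\OPT} =
\begin{cases}
\Omega(\log m) & \text{if } z = 1, \\
\Omega(\log m \log s) & \text{if } z \geq 2.
\end{cases}
\]
\end{theorem}
\begin{proof}
The ratio is always at least one, so we may assume that $m \geq 4$. Let $m' = \lfloor m/2 \rfloor$ and $s' = \lfloor s/2 \rfloor$. If $z \geq 2$ and $s' \geq 2^{2C}$, take the random instance of Section~\ref{sec: instance}, where $g \geq 2$ is the largest power of two not exceeding $(\log_2 s')/C$ and $L = \lfloor (\log_2 m')/C \rfloor \geq g$. Otherwise $z = 1$ or $s$ is bounded by a constant, and we take the random instance of Lemma~\ref{lemma: singletons} with $L = \lfloor \log_2 m' \rfloor$.

In either case there are at most $m'$ sets and at most $m'$ batches, each of size at most $s'$ and VC-dimension at most $z$. For the first choice this follows from \eqref{eq: sizes} and Lemma~\ref{lemma: offline}. Moreover, by Lemmas~\ref{lemma: singletons}, \ref{lemma: offline}, and \ref{lemma: cost}, there is a number $P \geq 1$ such that $\OPT \leq P$ always holds and every algorithm has expected cost at least $\alpha P$, where $\alpha$ has the order claimed.

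Add empty sets until there are exactly $m$ sets. Select $2^z$ of the $m$ sets, all of them new if $2^z \leq m/2$, and index them by the subsets of $[z]$. Add $z$ new elements to each batch, the $i$th of which belongs to exactly those selected sets whose index contains $i$. The batches now have size at most $s$, and the new elements of each batch are shattered. No $z+1$ elements of a batch are shattered. If $2^z \leq m/2$, this is because no set contains both an old and a new element. Otherwise, it is because $m < 2^{z+1}$.

One set covers all the new elements, so the optimum is now at most $2P$. The modification does not depend on the random choices of the adversary. Hence an algorithm for the modified instance can be simulated on the original one at no greater cost, and its expected cost is at least $\alpha P$. Its ratio is thus at least $\alpha/2$ on some instance in the support. \qed
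\end{proof}

\section{Batched Algorithms}
\label{sec: algorithms}

\subsection{VC-Dimension at Most One}

Suppose that every batch has VC-dimension at most one and that some set has already been bought. Let $\sigma$ and $\sigma'$ be uncovered elements of one batch. Then $\cS(\sigma)$ and $\cS(\sigma')$ are nested or disjoint. Otherwise $\{\sigma, \sigma'\}$ would be shattered, with the purchased set supplying the empty subset.

Define the \textit{cores} of a batch to be the distinct inclusion-minimal collections $\cS(\sigma)$, as $\sigma$ ranges over its uncovered elements. We use three facts: \textit{i}) the cores of a batch are pairwise disjoint, so their number is at most the fractional optimum of the batch; \textit{ii}) buying one set from each core covers the batch; and \textit{iii}) buying a set removes the cores that contain it and creates no new ones. For the last fact, note that if $\sigma$ remains uncovered, then every core inside $\cS(\sigma)$ survives.

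Algorithm~\ref{algo: cores} applies the learn-or-cover method of \cite{gkl} to all cores of a batch at once. It keeps a weight $\omega_S$ for each set, and $p$ denotes the distribution on $\cS$ proportional to the weights at the start of the current step.

\begin{algorithm}[ht]
\SetAlgoLined
Buy an arbitrary set; let $\kappa \gets 1$ and $\omega_S \gets 1$ for all $S \in \cS$\;
\ForEach{arriving batch, with cores $\mathcal{C}_1, \cdots, \mathcal{C}_\nu$ on arrival}{
Buy $\nu$ independent samples from $p$\;
Buy one set from each of $\mathcal{C}_1, \cdots, \mathcal{C}_\nu$\;
\eIf{the fractional optimum of the elements seen so far exceeds $\kappa$}{
Let $\kappa$ be the least power of two that is at least this optimum\;
Reset $\omega_S \gets 1$ for all $S \in \cS$\;
}{
Double $\omega_S$ for every $S$ in a core $\mathcal{C}_i$ with $p(\mathcal{C}_i) \leq 1/(2\kappa)$\;
}
}
\caption{Batches of VC-dimension at most one.}
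\label{algo: cores}
\end{algorithm}

\begin{theorem}
\label{thm: one}
Algorithm~\ref{algo: cores} runs in polynomial time and is $O(\log(mT))$-competitive on unweighted instances with $T$ randomly ordered batches of VC-dimension at most one, whatever their sizes.
\end{theorem}
\begin{proof}
Each step solves one linear program and otherwise takes polynomial time. Let $K$ be the least power of two that is at least the fractional optimum of $X$. Then $K \leq 2\,\OPT$, and $\kappa \leq K$ and $\nu \leq K$ at every step. The cost is at most one plus twice the total number of cores that the batches have on arrival. We count these cores in three groups.

\textit{Cores at resets.} At a step with a reset, $\nu$ is at most the new value of $\kappa$. These steps account for at most $2K$ cores.

\textit{Doubled cores.} Consider the steps without a reset during which $\kappa$ has a given value, and suppose that $l$ cores are doubled in them. There is a fractional cover $x$ of all elements of these steps with $\sum_S x_S \leq \kappa$. The cores of a batch are disjoint and each has $x$-mass at least one, so the final weights satisfy $\sum_S x_S \ln \omega_S \geq l \ln 2$. A step that doubles $l'$ cores multiplies the total weight by at most $1 + l'/(2\kappa)$, so no weight exceeds $m\, e^{l/(2\kappa)}$. Therefore
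\[
l \ln 2 \leq \kappa \ln m + l/2,
\]
which gives $l \leq 6 \kappa \ln m$. Over all values of $\kappa$, at most $12 K \ln m$ cores are doubled.

\textit{Heavy cores.} Call a core $\mathcal{C}$ \textit{heavy} if $p(\mathcal{C}) > 1/(2K)$. Every core not yet counted is heavy on arrival. Condition on the history before some step. Suppose that $R$ batches have yet to arrive, and that they have $\Psi$ cores in total, of which $\Gamma$ are heavy. The arriving batch has $\Gamma/R$ heavy cores in expectation, and $\E[\nu] = \Psi/R$.

Given the arriving batch, each of the $\Gamma$ heavy cores contains one of the samples with probability at least $1 - e^{-\nu/(2K)} \geq \nu/(4K)$. Let $\Psi' \leq \Psi$ be the number of cores left after the step. Then $\E[\Psi - \Psi'] \geq \Gamma \Psi / (4KR)$. If $\Psi > 0$, it follows that
\[
\frac{\Gamma}{R} \leq 4K\, \E\Big[ \frac{\Psi - \Psi'}{\Psi} \Big] \leq 4K\, \E[H_\Psi - H_{\Psi'}].
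\]
If $\Psi = 0$, the first and last expressions both vanish. Initially $\Psi \leq mT$, so summing over the steps shows that at most $4K H_{mT}$ cores are heavy on arrival, in expectation.

Altogether, $\E[\ALG] \leq 1 + 2K(2 + 12 \ln m + 4H_{mT})$. \qed
\end{proof}

\subsection{General Case}

We use the following result of Buchbinder and Naor \cite[Section 4.2]{bn}. There is a deterministic polynomial-time online algorithm that, for any order of the elements, maintains a coordinatewise nondecreasing fractional cover $x$ whose cost is $O(\log m)$ times the fractional optimum.

Algorithm~\ref{algo: general} rounds this cover at rate $\ln s$, which leaves each element uncovered with probability at most $1/s$. To pay for the failures, it also runs a copy $\mathcal{A}$ of Algorithm~\ref{algo: cores} on one random representative of each batch. The algorithm of \cite{gkl} would serve equally well here. The copy $\mathcal{A}$ takes only its own purchases into account.

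\begin{algorithm}[ht]
\SetAlgoLined
Draw independent exponential thresholds $\theta_S$ of rate $\ln s$, for $S \in \cS$\;
\ForEach{arriving batch $\beta$}{
Pass the elements of $\beta$, in a fixed order, to the fractional algorithm\;
Buy every set $S$ with $x_S \geq \theta_S$\;
Pass a uniformly random element of $\beta$ to $\mathcal{A}$ as a singleton batch\;
Buy every set that $\mathcal{A}$ has bought\;
Buy one set for each element of $\beta$ that is still uncovered\;
}
\caption{Arbitrary batches of size at most $s$.}
\label{algo: general}
\end{algorithm}

\begin{theorem}
\label{thm: general}
Let $s \geq 2$. Algorithm~\ref{algo: general} runs in polynomial time and is $O(\log m \log s + \log T)$-competitive on unweighted instances with $T$ randomly ordered batches of size at most $s$, whatever their VC-dimensions.
\end{theorem}
\begin{proof}
The running time is that of the two subroutines, up to a polynomial. The thresholds are independent of the order, of $x$, and of the run of $\mathcal{A}$. Given the final vector $x$, the set $S$ reaches its threshold with probability at most $x_S \ln s$. These purchases have expected cost $O(\log m \log s) \cdot \OPT$.

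The representatives may be regarded as drawn in advance. Conditioned on them, $\mathcal{A}$ receives $T$ singleton batches in uniformly random order, and these can be covered by $\OPT$ sets. By Theorem~\ref{thm: one}, the expected cost of $\mathcal{A}$ is $O(\log(mT)) \cdot \OPT$.

It remains to bound the purchases in the last line of the loop. Let $\beta_k$ be the $k$th batch to arrive, and let $U_k$ be the number of its elements that the earlier purchases of $\mathcal{A}$ do not cover. Given the order and the run of $\mathcal{A}$, each such element $\sigma$ is missed by the threshold purchases with probability
\[
\exp\Big( - \ln s \sum_{S \in \cS(\sigma)} x_S \Big) \leq \frac{1}{s}.
\]
Hence the last line has expected cost at most $\E[U_k]/s \leq \E[U_k / |\beta_k|]$ at step $k$. The right-hand side is the probability that $\mathcal{A}$ receives an element it has not yet covered, in which case it buys a new set. Summing over $k$, the expected cost of the last line is at most that of $\mathcal{A}$. \qed
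\end{proof}

For $T \leq m$, Theorems~\ref{thm: one} and \ref{thm: general} match the two bounds of Theorem~\ref{thm: lower}. This completes the proof of \eqref{eq: main}.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lemma: code}}
\begin{proof}
Let $r = \lceil 6^{(h+1)/3} \rceil + 2$ and $D = \lceil L/g \rceil \leq 2L/g$. Then
\[
\binom{r}{3} \geq \frac{(r-2)^3}{6} \geq 6^h = 3^h g,
\]
so $D \binom{r}{3} \geq 3^h L$. We may therefore identify the members of $\mathcal{T}$ with distinct pairs $(b, J)$, where $b \in [D]$ and $J$ is a three-element subset of $[r]$.

Let $\mathbf{e}_1, \cdots, \mathbf{e}_r$ be the unit vectors of $\F_2^r$, and let $\mathbf{e}_0 = 0$. Let $\Sigma = F^{[D] \times \{0, \cdots, r\}}$. For $\tau = (b, J)$, define
\[
d_\tau = \sum_{i \in J} \mathbf{e}_i, \qquad \phi_\tau(\lambda) = \sum_{i \in J \cup \{0\}} \lambda_{b,i}.
\]
Since $6^{1/3} < 2$, we have $r = O(g)$ and
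\[
\log_2 |\Sigma| = D (r+1)(4h+4) = O\big( L \cdot h\, (6^{1/3}/2)^h \big) = O(L).
\]

Given $a \in F^{\mathcal{T}}$, set $a_{(b,J)} = 0$ for the unused pairs, and define
\[
f_b(\xi) = \sum_{J} a_{(b,J)} \prod_{i \in J} \xi_i, \qquad \lambda_a(\xi)_{b,i} = f_b(\xi + \mathbf{e}_i).
\]
Fix $\tau = (b, J)$ and $\xi$. The eight vectors $\xi + \mathbf{e}_i$ and $\xi + d_\tau + \mathbf{e}_i$, for $i \in J \cup \{0\}$, are exactly those that agree with $\xi$ outside $J$. The left-hand side of \eqref{eq: code} is thus the sum of $f_b$ over this subcube. The monomial indexed by $J$ equals one at exactly one of its points. Every other monomial omits a variable of $J$, so its values cancel in pairs, as $F$ has characteristic two. The sum is therefore $a_\tau$. \qed
\end{proof}

\end{document}
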